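# On Learning DNF with One-Sided Control over the Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty and Feldman showed that DNF can be learned under the uniform distribution without membership queries, provided the learner may bias each attribute by a constant amount towards either value. We ask whether both directions are needed. For noisy membership queries, this asks what happens when the channel carrying the queries is asymmetric.

Let the learner choose the mean of each $\pm1$ attribute from an interval $I$. We show that decision trees are learnable under the uniform distribution in polynomial time for every $I$, even if $0\notin I$. For $s$-term DNF and constant error there is a phase transition. The cost is polynomial when $0$ is interior to $I$. It is $(\log s/\log\log s)^{\log s}$, up to polynomial factors, when $0$ is an endpoint. It is $\exp(s^{\Theta(u)})$ when $I$ lies at a small constant distance $u$ from $0$. The upper bounds are on running time. The lower bounds are unconditional and hold for both statistical queries and noisy membership queries.

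The main tool is a transfer theorem. It turns arbitrary hypotheses that are accurate under several biased product distributions into one that is accurate under the uniform distribution.

## 1. Introduction and Overview

No polynomial-time algorithm is known that learns DNF from uniform random examples, while membership queries make the problem tractable [Ja97]. Bshouty and Feldman [BF02] found a model between the two that still suffices. In their model SQ–$\mathcal D_\rho$, the learner asks statistical queries under product distributions of its choice, with each attribute equal to 1 with probability $\rho$, $1/2$ or $1-\rho$. They also studied membership queries whose bits are flipped at random on the way to the oracle.

Both models are symmetric: an attribute that can be pushed up can be pushed down equally far. The analysis depends on this, because it obtains the uniform distribution by averaging biased ones. Real control is often lopsided. An experimenter may be able to suppress a feature but unable to induce it, and a channel may lose ones without ever creating them. We ask what can still be learned in these situations.

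Write the attributes as $\pm1$, and let the learner choose the mean of each from an interval $I=[u,v]$ of constant length. By symmetry assume $u+v\ge0$. The hypothesis is always judged under the uniform distribution. For constant error and $s\le n\le\mathrm{poly}(s)$, we prove that the cost of learning is as follows.

| Position of $I=[u,v]$ | Trees with $s$ leaves | DNF with $s$ terms |
|---|---|---|
| $u=-\delta<0$ | polynomial | $\left(\delta+\frac{\log\log s}{\log s}\right)^{-\log s}s^{\pm O(1)}$ |
| $u=0$ (one-sided control) | polynomial | $\left(\frac{\log s}{\log\log s}\right)^{\log s}s^{\pm O(1)}$ |
| fixed $u\in(0,\frac12]$ | polynomial | $\exp(s^{\Theta(u)})$ |

In the first row $\delta$ may depend on $s$. As an example, suppose each 1 in a membership query turns into a 0 independently with probability $p$. After relabelling, this is $I=[2p-1,1]$. Decision trees are then learnable in polynomial time for every constant $p<1$, and DNF if and only if $p<1/2$.

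The lower bounds rest on a conflict. To detect a hidden parity, the learner must bias many attributes at once. If all the biases point the same way, they satisfy a few additional terms of the formula, and the label becomes constant. This happens as soon as the average bias exceeds about $\log\log s/\log s$.

The upper bounds show that no DNF can do more harm than this. We first learn the target under several distributions inside the available range. We then have to predict on uniform points, which these distributions almost never produce. For this, let $A_zf(x)$ be the expected value of $f$ after each attribute of $x$ is overwritten by $+1$ with probability $z$. A hypothesis for bias $z$ gives an approximation to $A_zf$, and $A_0f=f$. We show that $A_zf$ stays bounded on average for *complex* $z$ in a rectangle of height about $1/\log s$. This allows us to extrapolate the hypotheses themselves to $z=0$.

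The lower bound for $u=0$ also has a computational counterpart. A learner that sees full examples and runs in time $s^{o(\log\log s)}$ would learn $\log N$-juntas from plain uniform examples in time $N^{o(\log N)}$.

### 1.1 Relation to Other Works

Kalai, Samorodnitsky and Teng [KST09] and Feldman [Fel12] showed that a DNF can be reconstructed from its large low-degree Fourier coefficients. Together with the Bounded Sieve of [BF02], this already gives polynomial time when $0$ is interior to $I$ by a constant margin. We claim no novelty for that case, and the reconstruction step in Theorem 4 is Feldman's. To our knowledge, the cases $u=0$ and $u>0$ and the tight dependence on a vanishing margin are new. They need another method, since no efficient Bounded Sieve exists at $u=0$ (Remark 15).

Arpe and Mossel [AM08] learn juntas from several biased distributions, and Hellerstein et al. [HRB+09] use chosen product distributions to find relevant variables. In [KST09], trees of logarithmic depth are learned from a symmetric non-uniform distribution. Kalavasis, Zadik and Zampetakis [KZZ24] prove transfer inequalities for low-degree polynomials. These results concern targets of bounded degree, whereas our targets and hypotheses may have any degree.

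Other substitutes for membership queries include random walks [BMOS05] and local queries [AFK13]. The latter give an $n^{O(\log\log n)}$ upper bound for DNF, as did Mansour's earlier query algorithm [Man95]. In our model a bound of this form is optimal.

Several ingredients are borrowed. We use Tal's Fourier tail bound and his observation that derivatives of Boolean functions take discrete values [Tal17]. Extrapolation after a logarithmic change of variable follows Barvinok [Bar16]. Moitra and Saks [MS13] used complex analysis to handle high erasure rates in population recovery. Our lower bounds combine the Tribes function [BL85] with the method of [BFJ+94; BF02] of answering queries independently of the target.

### 1.2 Organization

Section 2 defines the models. Section 3 gives a learner for distributions inside the control interval. Section 4 proves the transfer theorem and the upper bounds. Section 5 proves the lower bounds.

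## 2. Definitions and Notation

### 2.1 General Notation

Let $X=\{-1,1\}^n$. Boolean functions take values $\pm1$, with $+1$ meaning TRUE, and $\log$ is to base 2. The parameter $s$ is an upper bound on the number of terms or leaves, and we assume it is sufficiently large. A tree with $s$ leaves is also a DNF with at most $s$ terms.

For $\mu\in[-1,1]^n$, let $D_\mu$ be the product distribution on $X$ with mean $\mu$. For a number $t$, let $D_t=D_{t\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. The uniform distribution is $U=D_0$, and $\|\phi\|_1=\mathbf E_U|\phi|$.

We identify a function $\phi$ on $X$ with its multilinear polynomial. Thus $\phi(\mu)$ is defined for all $\mu\in\mathbb C^n$, and it equals $\mathbf E_{D_\mu}\phi$ on $[-1,1]^n$. We treat real arithmetic as exact; rounding is routine.

### 2.2 Learning Models

A *control interval* is an interval $I=[u,v]\subseteq[-1,1]$, known to the learner, whose length is at least a fixed constant $\gamma>0$. Hidden constants may depend on $\gamma$. Negating all attributes if necessary, we assume $u+v\ge0$. Put
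$$m=\frac{u+v}2,\qquad r=\frac{v-u}2,\qquad\text{so that } 0\le m\le1-r .$$
With each query the learner chooses a vector $\mu\in I^n$, possibly adaptively. There are three models.

- **PAC–$\mathcal D_I$.** The learner receives $(x,f(x))$ with $x\sim D_\mu$.
- **MEM$^I$.** The learner receives only the label $f(x)$.
- **SQ–$\mathcal D_I$.** The learner also supplies $\psi:X\times\{\pm1\}\to[-1,1]$ and a tolerance $\tau\le1$. It receives $\mathbf E_{D_\mu}\psi(x,f(x))$ within $\tau$.

The model MEM$^I$ describes membership queries sent through a memoryless binary channel whose output has mean $u$ on input $-1$ and mean $v$ on input $+1$. Indeed, randomizing the transmitted bits produces every $\mu\in I^n$. The models of [BF02] correspond to $I=[-(1-2\rho),1-2\rho]$.

A learner with error $\epsilon$ must output, with probability at least $2/3$, a circuit $h$ with $\mathbf{Pr}_U[h\ne f]\le\epsilon$.

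Our algorithms use only *value queries*, which return $f(\mu)$ within $\tau$ for $\mu\in I^n$. A value query is a statistical query, and it can also be answered by averaging labels. So an algorithm with running time $T$ and tolerance $\tau$ runs in all three models in time $\mathrm{poly}(n)\,T\tau^{-2}\log T$, with additional failure probability at most $0.01$. In upper bounds, *cost* means this time. In lower bounds it means the number $q$ of queries, or $q/\tau$ for $q\geq1$ statistical queries of tolerance at least $\tau$.

### 2.3 The Fourier Transform

Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\phi=\sum_S\hat\phi(S)\chi_S$. Let $\partial_S$ denote differentiation in all the variables of $S$. Since $\partial_S\phi$ is a signed average of restrictions of $\phi$, the bound $|\phi|\le1$ implies $|\partial_S\phi|\le1$ on $[-1,1]^n$. We use two known results.

**Lemma 1 (the `KM` algorithm [KM93]; see also [BF02, Remark 7])** *Let $\phi:X\to[-1,1]$, and suppose its values can be queried within a sufficiently small constant times $\theta^2$. In time $\mathrm{poly}(n,1/\theta)$ one can output a list that, with probability at least $1/2$, contains every $S$ with $|\hat\phi(S)|\ge\theta$.*

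**Lemma 2 (Tal [Tal17], depth two)** *There is an absolute constant $K\ge1$ such that, with $\Lambda=K\log s$, every DNF $f$ with at most $s$ terms satisfies $\sum_{|S|\ge k}\hat f(S)^2\le2e^{-k/\Lambda}$ for all $k\ge0$.*

## 3. Learning Inside the Control Interval

Throughout this section fix $t\ge0$ with $u<t\le m$. We learn with respect to $D_t$, keeping exact track of the dependence on the margin $t-u$.

The functions $\pi_S(x)=\prod_{i\in S}\frac{x_i-t}{1-t^2}$ are orthogonal under $D_t$. Since $1-t^2\ge1-t\ge r$, they satisfy
$$\mathbf E_{D_t}\pi_S^2=(1-t^2)^{-|S|}\le r^{-|S|}.$$
Define the coefficient
$$\phi[S]=\mathbf E_{D_t}[\phi\,\pi_S]=\partial_S\phi(t\mathbf 1).$$
For $|\phi|\le1$, Parseval's identity gives $\sum_S r^{|S|}\phi[S]^2\le1$.

### 3.1 A Sieve with Few Biased Attributes

**Lemma 3** *There is an algorithm `Sparse-Sieve` with the following guarantee. Given value queries to $\phi:X\to[-1,1]$ and parameters $\ell,\theta,\xi$, it outputs, with probability at least $1-\xi$, estimates within $\theta$ of all $\phi[S]$ with $|S|\le\ell$. At most $4r^{-\ell}\theta^{-2}$ estimates are nonzero, and only these are listed. The running time is $(t-u)^{-\ell}P$ and the tolerance is $1/P$, where $P=\mathrm{poly}(n,r^{-\ell},1/\theta,\log(1/\xi))$.*

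**Proof:** Let $\alpha=(t-u)/r$, so $t-u\le\alpha\le1$. Choose a set $R$ containing each attribute independently with probability $\alpha$. Let $\nu$ equal $m$ on $R$ and $u$ elsewhere. The coordinates of $\nu$ are independent with mean $t$.

For $y\in\{\pm1\}^R$, let $\phi_R(y)$ be the value of $\phi$ at the point with coordinates $m+ry_i$ on $R$ and $u$ elsewhere. This point lies in $I^n$, so we can query $\phi_R$. By Taylor expansion,
$$\widehat{\phi_R}(S)=r^{|S|}\partial_S\phi(\nu)\qquad\text{for }S\subseteq R .$$
Run `KM` on $\phi_R$ with threshold $r^\ell\theta/2$.

Suppose $|S|\le\ell$ and $|\phi[S]|\ge\theta$. The polynomial $\partial_S\phi$ is multilinear and does not involve the variables of $S$. Hence
$$\mathbf E[\partial_S\phi(\nu)\mid S\subseteq R]=\phi[S].$$
Since $|\partial_S\phi|\le1$, we have $|\partial_S\phi(\nu)|\ge\theta/2$ with conditional probability at least $\theta/2$. One trial therefore lists $S$ with probability at least $\alpha^\ell\theta/4$. After $O(\alpha^{-\ell}\theta^{-1}(n+\log(1/\xi)))$ trials, all such sets have been listed, except with probability $\xi/2$.

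For each listed $S$ with $|S|\le\ell$, estimate $\phi[S]$ within $\theta/4$ by sampling the identity
$$\phi[S]=r^{-|S|}\,\mathbf E_{y\in\{\pm1\}^S}\big[\chi_S(y)\,\phi(m+ry\text{ on }S,\ t\text{ elsewhere})\big].$$
By Hoeffding's inequality, $P$ samples per set make all these estimates correct, except with probability $\xi/2$. Keep the estimates of magnitude at least $3\theta/4$, and estimate every other coefficient by zero. A coefficient estimated by zero has magnitude less than $\theta$. A retained coefficient has magnitude at least $\theta/2$, so Parseval's identity bounds their number. □

### 3.2 Learning DNF with Respect to $D_t$

We now apply Feldman's reconstruction method [Fel12]. We include the proof because the factor $(t-u)^{-\ell}$ must be paid only once.

**Theorem 4** *Let $f$ be an $s$-term DNF, let $0<\eta<1$, and put*
$$\ell=\left\lceil\frac{\log(8s/\eta)}{\log(2/(1+t))}\right\rceil .$$
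*Using value queries one can find, with probability at least $1-\xi$, a hypothesis $h$ with $\mathbf{Pr}_{D_t}[h\ne f]\le\eta$. The running time is $(t-u)^{-\ell}P$, the tolerance is $1/P$, and $h$ has size at most $P$, where $P=\mathrm{poly}(n,s/\eta,\log(1/\xi))$.*

**Proof:** Since $t\le1-r$, we have $\ell=O(\log(s/\eta))$. All expectations below are under $D_t$.

Let $T_1,\dots,T_s$ be the $0/1$ indicators of the terms. For any $g:X\to[-1,1]$, checking the two values of $f$ gives the pointwise inequality
$$|f-g|\le(f-g)\Big(2\sum_iT_i-1\Big).$$
A term longer than $\ell$ has probability at most $((1+t)/2)^\ell\le\eta/(8s)$. Any other term is a combination of at most $2^\ell$ functions $\pi_S$ with $|S|\le\ell$, with coefficients of magnitude at most 1. Therefore
$$\mathbf E|f-g|\le(2s+1)2^\ell\max_{|S|\le\ell}\big|f[S]-g[S]\big|+\eta/2. \tag{1}$$

Set $\theta=\eta/(10(2s+1)2^\ell)$ and run `Sparse-Sieve` once on $f$. Start with $g=0$ and repeat the following step.

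Estimate the coefficients of $g$ within $\theta$. We can evaluate $g$ ourselves, so we may apply Lemma 3 with the interval $[2t-1,1]$. Its margin is $1-t\ge r$, so this takes polynomial time.

If the estimates for $f$ and $g$ differ by at most $3\theta$ for all $|S|\le\ell$, output $h=\mathrm{sign}(g)$. The maximum in (1) is then at most $5\theta$, so $\mathbf{Pr}[h\ne f]\le\mathbf E|f-g|\le\eta$.

Otherwise we have a set $S$ and a sign $\sigma$ with $\sigma(f[S]-g[S])>\theta$. Replace $g$ by $g+\sigma\theta r^\ell\pi_S$, clipped to $[-1,1]$. Before clipping, $\mathbf E(f-g)^2$ falls by at least $2\theta^2r^\ell-\theta^2r^\ell$, and clipping cannot increase it. So there are at most $r^{-\ell}\theta^{-2}$ updates. Divide the failure probability $\xi$ among the calls to the sieve. □

## 4. Returning to the Uniform Distribution

For $z\in\mathbb C$ define
$$A_z\phi(x)=\phi\big((1-z)x+z\mathbf 1\big).$$
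Then $A_0$ is the identity, and $A_pA_\zeta=A_z$ whenever $1-z=(1-p)(1-\zeta)$.

For $p\in[0,1]$, the number $A_p\phi(x)$ is the expected value of $\phi$ after each attribute of $x$ is independently overwritten by $+1$ with probability $p$. This operation sends $U$ to $D_p$. Hence, for every complex-valued $\phi$,
$$\|A_p\phi\|_1\le\mathbf E_{D_p}|\phi|. \tag{2}$$

### 4.1 Overwriting at a Complex Rate

Let $Q(t,c)$ be the rectangle $\{z:-c\le\mathrm{Re}\,z\le t+c,\ |\mathrm{Im}\,z|\le2c\}$.

**Lemma 5** *(a) If $f$ is a decision tree with at most $s$ leaves, then $\|A_zf\|_1\le s$ for $|z|\le1$.*

*(b) If $f$ is an $s$-term DNF, $0\le t<1$ and $c\le(1-t)/(24\Lambda)$, then $\|A_zf\|_1\le3$ on $Q(t,c)$.*

**Proof:** (a) Under $A_z$, the indicator $(1+x_i)/2$ takes the values $1$ and $z$, and $(1-x_i)/2$ takes the values $0$ and $1-z$. Each has norm at most 1. A leaf indicator is a product of such factors in distinct variables, so its image also has norm at most 1. The tree is a signed sum of at most $s$ leaf indicators.

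(b) Let $g$ be any Boolean function and let $\zeta\in\mathbb C$. Taylor expansion at $y\in X$ gives
$$A_\zeta g(y)=\sum_T\partial_Tg(y)\prod_{i\in T}\zeta(1-y_i).$$
The number $\partial_Tg(y)$ is an integer multiple of $2^{-|T|}$, so $|\partial_Tg(y)|\le2^{|T|}\partial_Tg(y)^2$. Also $\mathbf E_U(\partial_Tg)^2=\sum_{S\supseteq T}\hat g(S)^2$. It follows that
$$\|A_\zeta g\|_1\le\sum_T(4|\zeta|)^{|T|}\sum_{S\supseteq T}\hat g(S)^2=\sum_S\hat g(S)^2(1+4|\zeta|)^{|S|}.$$
If $g$ is an $s$-term DNF and $|\zeta|\le1/(8\Lambda)$, Lemma 2 now gives
$$\|A_\zeta g\|_1\le\sum_S\hat g(S)^2e^{|S|/(2\Lambda)}\le1+\int_1^\infty2a^{-2}\,da=3. \tag{3}$$

Take $z\in Q(t,c)$, and let $p$ be the nearest point of $[0,t]$. Put $\zeta=(z-p)/(1-p)$. Then $|\zeta|\le3c/(1-t)\le1/(8\Lambda)$ and $A_z=A_pA_\zeta$. By (2),
$$\|A_zf\|_1\le\mathbf E_{y\sim D_p}|A_\zeta f(y)|.$$
Generate $y$ by fixing each attribute to $+1$ with probability $p$ and choosing the others uniformly. The substitution defining $A_\zeta$ leaves a coordinate equal to $+1$ unchanged. So, conditioned on the fixed set, the last expectation is $\|A_\zeta g\|_1$ for the corresponding restriction $g$ of $f$. This restriction has at most $s$ terms, and (3) applies. □

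### 4.2 The Transfer Theorem

**Lemma 6** *Let $0<c\le t$, let $\lambda=e^{-t/c}$, and let $d\ge1$ be an integer. There are explicit nodes $t_0,\dots,t_d\in[t-c,t]$ and real weights $\omega_0,\dots,\omega_d$ with $\sum_j|\omega_j|\le(4e)^d$ that have the following property. If $\|A_zf\|_1\le B$ on $Q(t,c)$, then*
$$\Big\|f-\sum_j\omega_jA_{t_j}f\Big\|_1\le\frac{2B}\lambda e^{-\lambda d/2}.$$

**Proof:** Let $z(\zeta)=t+c\ln(1-\zeta)$ and $\sigma=1-\lambda/2$. For $|\zeta|\le\sigma$ we have $\lambda/2\le|1-\zeta|\le2$ and $|\arg(1-\zeta)|\le\pi/2$. So $z$ maps this disc into $Q(t,c)$. It sends $\zeta_*=1-\lambda$ to $0$, and $\zeta_*>1/2$.

Put $\zeta_j=j/(2d)$ and $t_j=z(\zeta_j)\in[t-c\ln2,t]$. Take the Lagrange weights
$$\omega_j=\prod_{i\ne j}\frac{\zeta_*-\zeta_i}{\zeta_j-\zeta_i}.$$
Then $|\omega_j|\le(2d)^d/(j!\,(d-j)!)$, so $\sum_j|\omega_j|\le(4d)^d/d!\le(4e)^d$.

Let $\Pi(\zeta)=\prod_j(\zeta-\zeta_j)$. For each $x$, the function $\zeta\mapsto A_{z(\zeta)}f(x)$ is analytic in the open unit disc. By the residue theorem,
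$$f(x)-\sum_j\omega_jA_{t_j}f(x)=\frac1{2\pi i}\oint_{|\zeta|=\sigma}\frac{\Pi(\zeta_*)}{\Pi(\zeta)}\cdot\frac{A_{z(\zeta)}f(x)}{\zeta-\zeta_*}\,d\zeta .$$
On the contour, $|\zeta-\zeta_*|\ge\lambda/2$ and
$$\left|\frac{\Pi(\zeta_*)}{\Pi(\zeta)}\right|\le\prod_j\frac{\zeta_*-\zeta_j}{\sigma-\zeta_j}\le(1-\lambda/2)^{d+1}.$$
Take absolute values and average over $x$. □

**Theorem 7 (transfer)** *Let $0<c\le t<1$ and $0<\epsilon<1$. Let $f$ be a Boolean function with $\|A_zf\|_1\le B$ on $Q(t,c)$. Put*
$$\lambda=e^{-t/c},\qquad d=\Big\lceil\frac2\lambda\ln\frac{8B}{\lambda\epsilon}\Big\rceil,\qquad\eta=\frac{\epsilon}{8(4e)^d}.$$
*Suppose we are given Boolean circuits $h_0,\dots,h_d$ with $\mathbf{Pr}_{D_{t_j}}[h_j\ne f]\le\eta$ at the nodes of Lemma 6. Then, without further access to $f$, we can construct a hypothesis that has error at most $\epsilon$ under $U$ with probability at least $0.98$. The time is polynomial in $n$, $2^d$ and the sizes of the $h_j$.*

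**Proof:** Write $W=(4e)^d$. By (2), $\|A_{t_j}(f-h_j)\|_1\le2\eta$. So, by Lemma 6, the function $H=\sum_j\omega_jA_{t_j}h_j$ satisfies
$$\|f-H\|_1\le\epsilon/4+2\eta W=\epsilon/2 .$$

For each $j$, draw and store $\lceil(100W/\epsilon)^2\rceil$ independent sets, each containing every attribute independently with probability $t_j$. Replace $A_{t_j}h_j(x)$ by the average of $h_j$ over the points obtained from $x$ by overwriting these sets with $+1$. Call the resulting weighted sum $\tilde H$.

For every $x$, each of these averages is unbiased and has standard deviation at most $\epsilon/(100W)$. Hence $\mathbf E\|H-\tilde H\|_1\le\epsilon/100$. By Markov's inequality, $\|f-\tilde H\|_1\le\epsilon$ with probability at least $0.98$. Output $\mathrm{sign}(\tilde H)$. □

Our algorithm `Extrapolate`$(t,c)$ obtains each $h_j$ from Theorem 4, with $\xi=1/(100(d+1))$, and then applies Theorem 7. It can be used whenever $u<t-c$ and $t\le m$. It remains to choose $t$ and $c$.

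### 4.3 Learning Decision Trees

**Theorem 8** *For every control interval, decision trees with $s$ leaves are learnable to error $\epsilon$ at cost $\mathrm{poly}(n,s,1/\epsilon)$.*

**Proof:** If $u\le-r/2$, apply Theorem 4 with $t=0$ and $\eta=\epsilon$. The margin is at least a constant, so the cost is polynomial.

Otherwise run `Extrapolate` with $c=r/10$ and $t=\max(u,0)+2c$. Then $t+3c\le m\le1$, so $Q(t,c)$ lies in the unit disc, and Lemma 5(a) gives $B=s$. Since $\lambda\ge e^{-10/r}$, both $d$ and $\log(1/\eta)$ are $O(\log(s/\epsilon))$. Every node has margin $t_j-u\ge c$. Each call to Theorem 4 therefore has polynomial cost. □

### 4.4 Learning DNF

**Theorem 9** *Fix $\epsilon>0$. Let $u=-\delta\le0$, where $\delta$ may depend on $s$, and put*
$$\kappa=\delta+\frac{\log\log s}{\log s}.$$
*Then $s$-term DNF is learnable to error $\epsilon$ at cost $\kappa^{-\log s}\,\mathrm{poly}(n,s)$.*

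**Proof:** Suppose first that $\delta\ge\log\log s/\log s$. Apply Theorem 4 with $t=0$ and $\eta=\epsilon$. Here $\ell=\log s+O(1)$ and the margin is $\delta\ge\kappa/2$. Since $1/\kappa\le\log s$, the claimed bound follows.

Now suppose $\delta<\log\log s/\log s$. Run `Extrapolate` with
$$c=\frac1{48\Lambda},\qquad t=\frac c2\ln\log s .$$
Since $m=r-\delta$, for large $s$ we have $2c\le t\le\min(m,1/2)$. Lemma 5(b) gives $B=3$. Also $\lambda=(\log s)^{-1/2}$, so
$$d=O\big(\sqrt{\log s}\,\log\log s\big),\qquad\log(1/\eta)=O(d).$$
In each call to Theorem 4,
$$\ell\le(1+O(t))(\log s+O(d))=\log s+O(d).$$
The margin is at least $t/2\ge\kappa/C$ for a constant $C$. Hence
$$(t_j-u)^{-\ell}\le(C/\kappa)^{\log s}\,(C\log s)^{O(d)}=\kappa^{-\log s}s^{O(1)}.$$
All remaining factors are polynomial in $n$ and $s$. □

**Theorem 10** *There is an absolute constant $C$ such that, for fixed $\epsilon>0$, fixed $I$ with $u>0$, and all large $s$, $s$-term DNF is learnable to error $\epsilon$ at cost $\mathrm{poly}(n)\exp(s^{Cu/(1-u)})$.*

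**Proof:** Run `Extrapolate` with $c=(1-u)/(48\Lambda)$ and $t=u+2c$. For large $s$ we have $t\le m$, and so $1-t\ge(1-u)/2$. Lemma 5(b) gives $B=3$. Now
$$1/\lambda=e^2\,s^{48K(\log e)\,u/(1-u)},$$
and $d$, $\log(1/\eta)$ and $\ell$ are all $O(\lambda^{-1}\log s)$. Every margin is at least $c$. The cost is therefore $\mathrm{poly}(n)\exp(O(\lambda^{-1}\log s\log\log s))$, and $C=70K$ suffices. □

## 5. Limitations of One-Sided Control

### 5.1 Hiding a Parity behind a Mask

Arrange $Lw$ of the attributes in an array with $L$ rows and $w$ columns. Let $S$ be a random set containing one attribute from each column, chosen uniformly and independently. Write $\bar\mu$ for the average of $|\mu_i|$ over the array.

**Lemma 11** *For every $\mu\in[-1,1]^n$ and every $g:X\to[-1,1]$,*
$$\mathbf E_S\big|\mathbf E_{D_\mu}[g\chi_S]\big|\le(\bar\mu+L^{-1/2})^w .$$

**Proof:** Let $\sigma_S$ be the sign of $\mathbf E_{D_\mu}[g\chi_S]$. The left side equals $\mathbf E_{D_\mu}[g\cdot\mathbf E_S\,\sigma_S\chi_S]$. By Cauchy–Schwarz, its square is at most $\mathbf E_{S,S'}|\mathbf E_{D_\mu}\chi_S\chi_{S'}|$, where $S'$ is an independent copy of $S$.

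This expression factors over the columns. Column $j$ contributes at most $\bar\mu_j^2+1/L$, where $\bar\mu_j$ is the average of $|\mu_i|$ in that column. The left side is therefore at most $\prod_j(\bar\mu_j+L^{-1/2})$, and the AM–GM inequality completes the proof. □

A *mask* is a function $M:X\to\{0,1\}$ with $\mathbf{Pr}_U[M=1]\le1/4$. It defines the Boolean targets
$$f_S=M+(1-M)\chi_S .$$
Thus $f_S$ is TRUE where the mask is on, and it equals the parity elsewhere.

**Lemma 12** *Let $\beta\ge L^{-w/2}$. Suppose that every $\mu$ available to the learner satisfies*
$$\min\big\{\mathbf{Pr}_{D_\mu}[M=0],\ (\bar\mu+L^{-1/2})^w\big\}\le\beta .$$
*Then learning the targets $f_S$ to error $1/4$ costs at least $1/(8\beta)$, both with statistical queries and with noisy membership queries.*

**Proof:** By the hypothesis and Lemma 11, every available $\mu$ and every $|g|\le1$ satisfy
$$\mathbf E_S\big|\mathbf E_{D_\mu}[(1-M)g\chi_S]\big|\le\beta. \tag{4}$$
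We define a reference run whose answers do not depend on $S$.

Write a statistical query as $\psi(x,y)=\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$. Answer it with $\mathbf E_{D_\mu}[\psi_0+M\psi_1]$. By (4) and Markov's inequality, all $q$ answers are valid for $f_S$, except with probability $q\beta/\tau$. Let the real oracle give the reference answer whenever that answer is valid.

Answer a noisy membership query with a random sign of mean $\mathbf E_{D_\mu}M$. By (4) with $g=1$, its total variation distance from the true answer is at most $\beta/2$ on average over $S$. So the real and reference runs can be coupled to agree, except with probability $q\beta/2$.

Let $h$ be the output of the reference run. If $h$ has error at most $1/4$ for $f_S$, then
$$\mathbf E_U[(1-M)h\chi_S]\ge\tfrac34-2\cdot\tfrac14=\tfrac14 .$$
Since $h$ is independent of $S$, Lemma 11 at $\mu=0$ shows that this has probability at most $4\beta$. A learner of cost $Z\ge1$ therefore succeeds with probability at most $Z\beta+4\beta\le5Z\beta$. This must be at least $2/3$. □

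### 5.2 Applications

The *Tribes mask* is on when some row of the array consists entirely of $+1$'s. The rows are independent, so $1-a\le e^{-a}$ and the AM–GM inequality give
$$\mathbf{Pr}_{D_\mu}[M=0]\le\exp\Big(-L2^{-w}\prod_{i}(1+\mu_i)^{1/L}\Big), \tag{5}$$
where the product ranges over the array.

In the next two theorems, assume $n\ge s$. Let $w$ be the largest integer with $w2^w\le s$, and let $L=2^{w-2}$. Then $\mathbf{Pr}_U[M=1]\le1/4$, and each $f_S$ is a DNF with at most $L+2^{w-1}\le s$ terms. Moreover,
$$\log s-\log\log s-1\le w\le\log s .$$

**Theorem 13** *Let $u=-\delta\le0$, and let $\kappa$ be as in Theorem 9. Learning $s$-term DNF to error $1/4$ in SQ–$\mathcal D_I$ or MEM$^I$ costs at least $\kappa^{-\log s}s^{-O(1)}$.*

**Proof:** The claim is trivial for $\delta>1/2$, so assume $\delta\le1/2$. For $a\in[-\delta,1]$ we have
$$\ln(1+a)\ge(|a|-5\delta)/2 .$$
This follows from $\ln(1+a)\ge a/2$ on $[0,1]$ and $\ln(1+a)\ge2a$ on $[-1/2,0]$.

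Put $\alpha=5\delta+6(\ln w)/w$ and $\beta=(2\alpha)^w$. For large $s$ we have $L^{-1/2}\le\alpha$. If $\bar\mu\ge\alpha$, the product in (5) is at least $e^{w(\bar\mu-5\delta)/2}\ge w^3$, so
$$\mathbf{Pr}_{D_\mu}[M=0]\le e^{-w^3/4}\le\beta .$$
If $\bar\mu<\alpha$, then $(\bar\mu+L^{-1/2})^w\le\beta$.

By Lemma 12 the cost is at least $(2\alpha)^{-w}/8$. We have $2\alpha\le C\kappa$ for a constant $C\geq1$, and $1\le1/\kappa\le\log s$. Hence
$$(2\alpha)^{-w}\ge C^{-\log s}\,\kappa^{-\log s}\,(\log s)^{-\log\log s-1}=\kappa^{-\log s}s^{-O(1)}. \qquad\square$$

**Theorem 14** *Fix $I$ with $u>0$.*

*(a) In each of the three models, learning $s$-term DNF to error $1/4$ costs at least $\exp(s^{\log(1+u)-o(1)})$.*

*(b) If queries under $U$ are added to SQ–$\mathcal D_I$, the cost is still $s^{\Omega(\log s)}$.*

**Proof:** By (5), every $\mu\in I^n$ satisfies $\mathbf{Pr}_{D_\mu}[M=0]\le p$, where $p=\exp(-(1+u)^w/4)$.

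(a) The targets $1$ and $2M-1$ differ on at least $3/4$ of $X$, so no hypothesis has error at most $1/4$ for both. An example distinguishes them with probability at most $p$, so at least $1/(3p)$ examples or labels are needed. The values of a statistical query on the two targets differ by at most $2p$, so some query must have tolerance below $2p$. Finally, $(1+u)^w=s^{\log(1+u)-o(1)}$.

(b) Apply Lemma 12 with $\beta=L^{-w/2}=s^{-\Omega(\log s)}$. Its hypothesis holds on $I^n$ because $p\le\beta$ for large $s$. It holds for $U$ because there $\bar\mu=0$. □

For $u\le1/2$ we have $\log(1+u)\ge u$ and $u/(1-u)\le2u$. Theorems 8, 9, 10, 13 and 14(a) therefore establish the table in Section 1. Part (b) should be compared with the $n^{O(\log s)}$ time that suffices with no control at all [Ver90].

**Remark 15** *There is no efficient Bounded Sieve for the uniform distribution when $u=0$.* Take any $w\le\log n$, and put $L=\lfloor n/w\rfloor$ and $N=Lw$. Let $M$ be on when the attributes of the array sum to at least $N^{2/3}$. By Hoeffding's inequality, $\mathbf{Pr}_U[M=1]\le e^{-N^{1/3}/2}$. The same bound holds for $\mathbf{Pr}_{D_\mu}[M=0]$ whenever $\mu\in I^n$ and $\bar\mu\ge2N^{-1/3}$. So for large $n$, Lemma 12 applies with $\beta=(3N^{-1/3})^w$. The function $f_S$ has a Fourier coefficient of degree $w$ and magnitude $1-o(1)$, and finding it would learn $f_S$. Finding it therefore costs $n^{\Omega(w)}$.

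### 5.3 When the Examples Are Visible

For $u=0$, a learner in PAC–$\mathcal D_I$ can draw uniform examples, and polynomially many of them carry enough information. Any lower bound must then be computational. We give a reduction from learning $k$-juntas on $N$ variables under the uniform distribution. The known algorithms for that problem take time $N^{\Omega(k)}$; see [Val15].

**Theorem 16** *Fix $I=[0,v]$. Suppose that $s$-term DNF on $s$ attributes is learnable to error $2^{-10}$ in PAC–$\mathcal D_I$ in time $s^{o(\log\log s)}$. Then $\lceil\log N\rceil$-juntas on $N$ variables are learnable from uniform examples to error $1/10$, with probability at least $0.6$, in time $N^{o(\log N)}$.*

**Proof:** Let $g$ be the junta, and assume $N$ is large. Put
$$k=\lceil\log N\rceil,\quad b=\lceil2k/\log k\rceil,\quad w=kb,\quad L=2^{w-10},\quad n=s=Lw .$$
Let $M$ be the Tribes mask on the $L\times w$ array, so $\mathbf{Pr}_U[M=1]\le2^{-10}$. Choose uniformly random disjoint blocks $B_1,\dots,B_N$ of $b$ attributes each. Define
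$$z(x)=(\chi_{B_1}(x),\dots,\chi_{B_N}(x)),\qquad f(x)=M(x)+(1-M(x))\,g(z(x)).$$
Fix $k$ variables on which $g$ can be written, and call their blocks *relevant*. The function $g(z(x))$ depends on at most $w$ attributes, so $f$ has at most $L+2^w\le s$ terms. On $f$ the assumed learner runs in time $T=2^{o(w\log w)}=2^{o(k^2)}$.

*Simulating a query.* Given $\mu$, draw a set $R$ containing each $i$ independently with probability $\mu_i/v$. It suffices to produce an example from the product distribution $D_R$ with means $v$ on $R$ and $0$ elsewhere. Put $\alpha=w^{-1/2}$, and note that $\alpha^b\le k^{-b/2}\le1/N$.

If $|R|\ge\alpha n$, draw $x\sim D_R$ and label it TRUE. By (5), this label is wrong with probability at most $\exp(-2^{-10}(1+v)^{\sqrt w})=o(1/T)$.

If $|R|<\alpha n$, let $J=\{j:B_j\subseteq R\}$. Under $D_R$, the vector $z(x)$ has density $\prod_{j\in J}(1+v^bz_j)\le2^{|J|}$ relative to the uniform distribution. Rejection sampling from uniform examples of $g$ thus yields a correctly distributed pair $(z,g(z))$, using at most $2^{|J|}$ examples in expectation. Draw $x$ from $D_R$ conditioned on $z(x)=z$, one block at a time, and compute its label. This simulation is exact.

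*Bounding $|J|$.* In a true run on $f$, the sets $R$ depend on the blocks only through the relevant ones. Condition on the relevant blocks and on the run. The other blocks are still uniformly placed among the remaining $n-w$ attributes. For $|R|<\alpha n$, any $j$ given irrelevant blocks all lie in $R$ with probability at most
$$\Big(\frac{\alpha n}{n-w}\Big)^{jb}\le(2/N)^j .$$
So $R$ contains $j$ or more irrelevant blocks with probability at most $2^j/j!\le e^42^{-j}$. Take $j=\lceil\log T\rceil+13$. Except with probability $0.01$, every such query has $|J|\le k+j$, and hence $2^{|J|}=O(NT)$.

By Markov's inequality, we may stop the simulation after $\mathrm{poly}(n,N,T)=N^{o(\log N)}$ steps, losing a further $0.01$ in success probability.

*Recovering $g$.* A successful run gives a hypothesis $h$ with $\mathbf{Pr}_U[h(x)\ne g(z(x))]\le2^{-9}$. Draw one uniform point $x^0$. For $z\in\{\pm1\}^N$, let $x(z)$ be $x^0$ with the first attribute of each block adjusted so that the block parities equal $z$. For uniform $x^0$ and $z$, the point $x(z)$ is uniform. By Markov's inequality, the hypothesis $z\mapsto h(x(z))$ has error at most $1/10$, except with probability $0.02$.

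The total success probability is at least $2/3-0.04-o(1)>0.6$. □

## 6. Conclusions and Open Problems

Decision trees and DNF are both efficiently learnable with two-sided control, but they separate once the symmetry is removed. For trees, any two distinct biases suffice. For DNF, polynomial cost requires room on both sides of the uniform distribution, and we have determined the price of losing one side up to polynomial factors. The difference comes from the height of the complex region on which $A_zf$ is bounded: it is constant for trees and of order $1/\log s$ for DNF.

Three questions remain. For $u>0$, our bounds determine the exponent of $s$ only up to a constant factor, and we do not know whether the value $\log(1+u)$ given by Tribes is the true one. Our tight bounds for DNF assume constant error, and the optimal dependence on $\epsilon$ is open. Finally, for monotone DNF the two directions of control are no longer equivalent, and our mask is unavailable when the learner can only push attributes towards FALSE. It would be interesting to know whether that case is polynomial.

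## References

[AFK13] P. Awasthi, V. Feldman, V. Kanade. Learning Using Local Membership Queries. In *Proceedings of COLT*, 2013.

[AM08] J. Arpe, E. Mossel. Multiple Random Oracles Are Better Than One. arXiv:0804.3817, 2008.

[Bar16] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[BF02] N. Bshouty, V. Feldman. On Using Extended Statistical Queries to Avoid Membership Queries. *Journal of Machine Learning Research*, 2, pp. 359–395, 2002.

[BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis. In *Proceedings of STOC*, 1994.

[BL85] M. Ben-Or, N. Linial. Collective Coin Flipping, Robust Voting Schemes and Minima of Banzhaf Values. In *Proceedings of FOCS*, 1985.

[BMOS05] N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio. Learning DNF from Random Walks. *Journal of Computer and System Sciences*, 71(3), 2005.

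[Fel12] V. Feldman. Learning DNF Expressions from Fourier Spectrum. In *Proceedings of COLT*, 2012. arXiv:1203.0594.

[HRB+09] L. Hellerstein, B. Rosell, E. Bach, S. Ray, D. Page. Exploiting Product Distributions to Identify Relevant Variables of Correlation Immune Functions. *Journal of Machine Learning Research*, 10, pp. 2375–2411, 2009.

[Ja97] J. Jackson. An Efficient Membership-Query Algorithm for Learning DNF with Respect to the Uniform Distribution. *Journal of Computer and System Sciences*, 55(3), 1997.

[KM93] E. Kushilevitz, Y. Mansour. Learning Decision Trees Using the Fourier Spectrum. *SIAM Journal on Computing*, 22(6), pp. 1331–1348, 1993.

[KST09] A. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and Smoothed Analysis. In *Proceedings of FOCS*, 2009.

[KZZ24] A. Kalavasis, I. Zadik, M. Zampetakis. Transfer Learning Beyond Bounded Density Ratios. arXiv:2403.11963, 2024.

[Man95] Y. Mansour. An $O(n^{\log\log n})$ Learning Algorithm for DNF under the Uniform Distribution. *Journal of Computer and System Sciences*, 50(3), 1995.

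[MS13] A. Moitra, M. Saks. A Polynomial Time Algorithm for Lossy Population Recovery. In *Proceedings of FOCS*, 2013.

[Tal17] A. Tal. Tight Bounds on the Fourier Spectrum of AC$^0$. In *Proceedings of CCC*, pp. 15:1–15:31, 2017.

[Val15] G. Valiant. Finding Correlations in Subquadratic Time, with Applications to Learning Parities and the Closest Pair Problem. *Journal of the ACM*, 62(2), 2015.

[Ver90] K. Verbeurgt. Learning DNF under the Uniform Distribution in Quasi-Polynomial Time. In *Proceedings of COLT*, 1990.
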